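\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\sc On Optimal Stopping Problems with Several Factors and Sign-Changing Profits, with Applications to Real Options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal abandonment of a project whose profit rate $\Pi$ depends on $n$ correlated geometric Brownian motions with non-degenerate covariance. The interest rate may be negative, provided it exceeds a critical value. For $n=1$ and at most two changes of sign, Guerra, Nunes and Oliveira determined the solution from moment equations indexed by the roots of a characteristic polynomial $P$. We show that for $n\geq2$ these equations can have a false solution. We replace them by explicit equations indexed by $\{P<0\}$, which have exactly one admissible solution, up to null sets, and this solution gives the value function. Besides integrability, we assume only that $\Pi\geq0$ almost everywhere on the support of $\Pi^+$, which is true whenever $\Pi$ is almost everywhere continuous. The continuation region may be unbounded or disconnected, and it may have holes. We also prove that, for concave quadratic functions of the log-prices with bounded positivity set and a positive interest rate, the continuation region is star-shaped in the log-prices for every drift, and the original equations suffice.

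\medskip\noindent
{\bf Keywords and phrases.} Optimal stopping, real options, free-boundary problems, integral equations.

\noindent
{\bf AMS (2020) Subject Classifications.} Primary 60G40; secondary 35R35, 93E20.
\end{abstract}

\section{Introduction}

The decision to abandon a project is one of the basic stopping problems of Real Option Theory. See Dixit and Pindyck \cite{DP} for the economics, and Peskir and Shiryaev \cite{PS} for the general theory. Explicit answers are mostly confined to projects exposed to a single source of risk. This paper deals with projects exposed to several.

Let $X=(X_1,\dots,X_n)$ be the process in $\R^n_+=\,]0,\infty[^n$ given by
\begin{equation}\label{GBM}
dX_i(t)=\alpha_iX_i(t)\,dt+X_i(t)\sum_{j=1}^n\sigma_{ij}\,dW_j(t),\qquad X(0)=x,
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$ and the matrix $\sigma$ is invertible. Given an interest rate $r\in\R$ and a profit function $\Pi$, the value function is
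\begin{equation}\label{problem}
V(x)=\sup_{\tau}J(x,\tau),\qquad J(x,\tau)=E_x\left[\int_0^\tau e^{-rt}\Pi(X(t))\,dt\right],
\end{equation}
where $\tau$ ranges over stopping times. The stopping region is $\D=\{V=0\}$ and the continuation region is $\D^c=\{V>0\}$.

Guerra, Nunes and Oliveira \cite[Section 4]{GNO} solve this problem when $n=1$ and $\Pi$ is positive on one interval and non-positive elsewhere. They write $V$ as an integral of $\Pi$, and they find a bounded continuation region $\Omega$ from the equations
\begin{equation}\label{roots}
\int_\Omega s^{-d-\one}\,\Pi(s)\,ds=0\qquad\text{for all real $d$ with }P(d)=0,
\end{equation}
where $P$ is the characteristic polynomial of the generator. For a one-sided region, only one of the two roots is used. Here and below $s^d=\prod_is_i^{d_i}$ and $\one=(1,\dots,1)$. Related results for one-dimensional diffusions are due to R\"uschendorf and Urusov \cite{RU} and to Lamberton and Zervos \cite{LZ}. In \cite{GNO2}, Guerra, Nunes and Oliveira allow any sign pattern, still with $n=1$. Their equations can then have false solutions, which are discarded by a global positivity test.

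For several factors, equations built on the Green kernel are known to determine the free boundary in monotone investment problems; see Christensen and Salminen \cite{CS} and Dammann and Ferrari \cite{DF}. The closest earlier work is that of Christensen, Crocce, Mordecki and Salminen \cite{CCMS}. They derive \eqref{roots} for multidimensional Brownian motion, and prove uniqueness in suitable classes of \emph{connected} stopping sets with \emph{bounded} complement. One must know beforehand that $\D$ belongs to the class. They check this for a quadratic reward without drift, and leave unbounded continuation regions open \cite[Remark 3.9]{CCMS}. Christensen and Fischer \cite{CF} study an analogue of \eqref{roots} for a finite horizon. A different approach, by duality, is proposed by Egami and Koike \cite{EK}.

Our main result, Theorem \ref{main}, requires no information on the shape of $\D$. We replace \eqref{roots} by the family \eqref{eq}, which is indexed by the solid ellipsoid $\{P<0\}$. Its kernels are still elementary, and its unknown is a function $B\geq0$. In every dimension, \eqref{eq} has exactly one bounded upper semicontinuous solution above an explicit lower bound, up to null sets, and $V$ is an explicit integral of $\Pi$ over $\{B>0\}$. No positivity test is needed. The hypotheses are the $n$-dimensional forms of the standing assumptions of \cite{GNO}, with the sign pattern replaced by the much weaker Assumption \ref{A3}. They cover every problem treated in \cite{GNO}. The price of this generality is that the unknown is a function of $n$ variables. We make no claim about the numerical stability of \eqref{eq}.

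The proof adds an artificial cost factor to the model, in such a way that the enlarged stopping region is an epigraph containing a half-space. The components of $\D$ are then joined to each other through the extra dimension. Two earlier ideas are related to this device. One is the encoding of a monotone family of stopping regions by a single function, as in Bank and Baumgarten \cite{BB} or, with time as the parameter, in \cite{CF}. The other is the uniqueness of bodies convex in one direction in the inverse problem of potential theory; see Isakov \cite{Is}.

We also ask when the simpler equations \eqref{roots} are enough. The sign pattern of \cite{GNO} does not guarantee it for any $n\geq2$ (Proposition \ref{counter}). Theorem \ref{star} proves it for two classes of non-monotonic profit functions. When $r>0$, the first class contains the concave quadratic functions of $\log x$ with non-empty bounded positivity set, with no restriction on the drift. This extends the quadratic example of \cite{CCMS}.

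Section 2 states the assumptions. Section 3 contains the verification theorem and two uniqueness tools, and Section 4 the solution of the problem. Section 5 treats non-monotonic examples. Technical lemmas are collected in the appendix.

\section{Problem set up}

We work on the canonical path space. Stopping times take values in $[0,\infty]$ and refer to the right-continuous natural filtration. Define $\mu\in\R^n$ by $(\sigma\mu)_i=\alpha_i-\frac12(\sigma\sigma^T)_{ii}$. In the coordinates
\[
y=\sigma^{-1}\log x,
\]
the process $X$ becomes $Y(t)=y+\mu t+W(t)$. We identify subsets of $\R^n_+$ with their images in $\R^n$, and the words ``bounded'' and ``star-shaped'' for sets refer to the coordinates $y$. Open balls are denoted by $\BB(y,\rho)$, and $\BB_\rho=\BB(0,\rho)$.

The discounted generator of $X$ maps $x^d$ to $P(d)x^d$, where
\begin{equation}\label{P}
2P(d)=|\sigma^Td+\mu|^2-\kappa^2,\qquad\kappa^2=|\mu|^2+2r.
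\end{equation}
We denote the minimiser of $P$ by $d_0$, so that $x^{d_0}=e^{-\mu\cdot y}$. The following three assumptions are in force throughout.

\begin{assumption}\label{A1}
$\Pi$ is a real Borel function in $L^p_{loc}(\R^n_+)$, for some $p\geq1$ with $p>n/2$.
\end{assumption}

\begin{assumption}\label{A2}
$r>-|\mu|^2/2$, and $E_x\left[\int_0^\infty e^{-rt}\Pi^+(X(t))\,dt\right]<\infty$ for all $x$.
\end{assumption}

Thus we may take $\kappa>0$, and $\{P<0\}$ is a non-empty open ellipsoid. For $n=1$, these are the standing assumptions of \cite{GNO}. As in that paper, the expected discounted losses may be infinite.

Let $\Sigma$ be the support of $\Pi^+$, that is, the smallest closed subset of $\R^n_+$ outside which $\Pi\leq0$ almost everywhere (a.e.).

\begin{assumption}\label{A3}
$\Pi\geq0$ a.e.\ on $\Sigma$.
\end{assumption}

This holds for every a.e.\ continuous $\Pi$, because a continuity point at which $\Pi<0$ is not in $\Sigma$. It also holds for the sign pattern of \cite{GNO}, where $\Sigma$ is the closure of the interval $\{\Pi>0\}$. After a change on a null set, which does not affect $J$, we have $\Pi\geq0$ on $\Sigma$ and $\Pi\leq0$ off $\Sigma$.

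We now remove the drift. The notation is given in any dimension $m$, since both $m=n$ and $m=n+1$ will be used. Let $\hat E_y$ be the expectation under which $Y$ is a standard Brownian motion in $\R^m$ started at $y$. Put
\[
A=\tfrac12(\kappa^2-\Delta),\qquad I_y(g,\tau)=\hat E_y\left[\int_0^\tau e^{-\kappa^2t/2}g(Y(t))\,dt\right],\qquad Gg(y)=I_y(g,\infty).
\]
The operator $A$ acts in the sense of distributions. We have $Gg=G_m*g$, where
\begin{equation}\label{green}
G_m(y)=\int_0^\infty\frac{e^{-\kappa^2t/2-|y|^2/(2t)}}{(2\pi t)^{m/2}}\,dt=\frac{2}{(2\pi)^{m/2}}\Big(\frac\kappa{|y|}\Big)^{m/2-1}K_{m/2-1}(\kappa|y|)
\end{equation}
and $K_{m/2-1}$ is the modified Bessel function of the second kind. Up to positive constant factors,
\begin{equation}\label{asym}
G_m(y)\asymp|y|^{-(m-1)/2}e^{-\kappa|y|}\qquad\text{for }|y|\geq1.
\end{equation}
Girsanov's theorem at each time $t$, together with Tonelli's theorem, gives
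\begin{equation}\label{girsanov}
J(x,\tau)=e^{-\mu\cdot y}I_y(f,\tau),\qquad\text{where}\quad f(y)=e^{\mu\cdot y}\,\Pi(x).
\end{equation}

Finally, $\K_m$ denotes the local Kato class: the Borel functions $g$ on $\R^m$ such that $G(|g|1_\BB)$ is finite and continuous for every ball $\BB$. By Lemma \ref{pot} and the assumptions, $f\in\K_n$ and $Gf^+<\infty$.

\section{The optimal strategy}\label{sec3}

In this section $m\geq1$ is arbitrary, and $f$ is any function in $\K_m$ with $Gf^+<\infty$. We set
\begin{equation}\label{norm}
u(y)=\sup_\tau I_y(f,\tau),\qquad C=\{u>0\},
\end{equation}
and we write $\tau_k$ for the exit time of $Y$ from $\BB_k$.

\subsection{Verification theorem}

Results of the following type are classical, and so is the penalisation in the proof; see Bensoussan and Lions \cite{BL}. We give the argument because our integrability assumptions are weak.

\begin{teo}\label{verif}
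The function $u$ is continuous, $0\leq u\leq Gf^+$, and the exit time $\tau^*$ from $C$ is optimal. Moreover $f\leq0$ a.e.\ outside $C$, $G(|f|1_C)<\infty$, and
\[
u=G(f1_C),\qquad Au=f1_C.
\]
\end{teo}

\begin{proof}
Fix $k\in\mathbb N$. The map
\[
h\mapsto Gf^+-G\big(f^-1_{\BB_k}\min\{1,kh^+\}\big)
\]
is continuous on the space of continuous functions on $\overline{\BB}_k$, and its range is relatively compact by Lemma \ref{pot}. Schauder's theorem gives a fixed point. It extends to $\R^m$ as
\[
u_k=Gf^+-G(\chi_kf^-),\qquad\chi_k=1_{\BB_k}\min\{1,ku_k^+\}.
\]
On $\{u_k<0\}$ we have $Au_k=f^+\geq0$, and $-u_k\leq G(f^-1_{\BB_k})$ everywhere. So $u_k\geq0$ by Lemma \ref{max}(3).

Thus $0\leq u_k\leq Gf^+$ and $|Au_k|\leq|f|$. On a ball $\BB$, the functions $u_k-G(1_\BB Au_k)$ are uniformly bounded solutions of $Ah=0$. Hence, by Lemma \ref{pot}(3), the sequence $(u_k)$ is locally equicontinuous. Along a subsequence, $u_k\to\bar u$ locally uniformly and $\chi_k\to\chi$ weakly$^*$ in $L^\infty$. Then $A\bar u=f^+-\chi f^-\geq f$, and $\chi=1$ a.e.\ on $\{\bar u>0\}$. By Lemma \ref{zero}(1), $A\bar u=0$ a.e.\ on $\{\bar u=0\}$. Therefore
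\[
f\leq A\bar u=f1_{\{\bar u>0\}}\quad\text{a.e.},\qquad0\leq\bar u\leq Gf^+.
\]

For any stopping time $\tau$, Lemma \ref{max}(1) gives
\begin{equation}\label{dyn}
\bar u(y)=\hat E_y\big[e^{-\kappa^2(\tau\wedge\tau_k)/2}\,\bar u(Y(\tau\wedge\tau_k))\big]+I_y(f1_{\{\bar u>0\}},\tau\wedge\tau_k)\geq I_y(f,\tau\wedge\tau_k).
\end{equation}
Letting $k\to\infty$, by monotone convergence for $f^+$ and for $f^-$, we get $\bar u\geq u$. If $\tau=\infty$, or if $\tau$ is the exit time from $\{\bar u>0\}$, the expectation in \eqref{dyn} tends to zero by Lemma \ref{max}(2). The second choice gives $\bar u(y)=I_y(f,\tau)$, so $\bar u=u$ and $\tau^*$ is optimal. The first gives $G(f^-1_C)=Gf^+-u<\infty$, and hence $u=G(f1_C)$.
\end{proof}

\subsection{Study of the PDE}

The first proposition turns moment equations into the vanishing of a potential. For compactly supported $g$, this is done in \cite[Theorem 3.7]{CCMS} with Helgason's support theorem. A Laplace transform handles any support contained in a half-space.

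\begin{prop}\label{half}
Let $m\geq2$, and write points of $\R^m$ as $(y,w)\in\R^{m-1}\times\R$. Let $g\in\K_m$ vanish on $\{w>c\}$. For $a\in\R^{m-1}$ with $|a|<\kappa$, put $\ell=\sqrt{\kappa^2-|a|^2}$ and
\[
\widehat g(a)=\iint e^{a\cdot y+\ell w}g(y,w)\,dy\,dw.
\]
\begin{itemize}
\item[1)] If $g\geq0$ and $w>c$, then $\int e^{a\cdot y}\,Gg(y,w)\,dy=\ell^{-1}e^{-\ell w}\,\widehat g(a)$ in $[0,\infty]$.
\item[2)] If $\widehat g(a)$ converges absolutely and is zero for all $a$ in a non-empty open set, then $G|g|<\infty$ and $Gg=0$ on $\{w>c\}$.
\end{itemize}
\end{prop}

\begin{proof}
By \eqref{green},
\[
\int e^{a\cdot y}G_m(y,w)\,dy=\int_0^\infty\frac{e^{-\ell^2t/2-w^2/(2t)}}{\sqrt{2\pi t}}\,dt=\frac{e^{-\ell|w|}}{\ell},
\]
and 1) follows from Tonelli's theorem.

In 2), we may assume that the open set is a ball $N$. By 1), $G|g|$ is finite somewhere, so it is finite and continuous everywhere by Lemma \ref{pot}(2). Fix $w>c$. By 1) again, the two-sided Laplace transform of $Gg(\cdot,w)$ converges absolutely and vanishes on $N$. It is holomorphic on $N+i\R^{m-1}$, so it vanishes there. Uniqueness for the Fourier transform gives $Gg(\cdot,w)=0$.
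\end{proof}

The second proposition is an analytic form of the uniqueness argument of Peskir \cite{Pe}, as adapted in \cite[Theorem 2.5]{CCMS}. Similar comparisons are used for quadrature domains; see Gustafsson \cite{Gu}.

\begin{prop}\label{unique}
Let $E$ and $E'$ be connected open subsets of $\R^m$ with $E\cap E'\neq\emptyset$. Assume that
\begin{itemize}
\item[i)] $u=0$ on $E$, and $f=0$ a.e.\ on $\{u=0\}\setminus E$;
\item[ii)] $f\leq0$ a.e.\ on $E'$, and $u'=G(f1_{\R^m\setminus E'})$ converges absolutely and vanishes on a non-empty open subset of $E'$.
\end{itemize}
Then $f=0$ a.e.\ on the symmetric difference of $E$ and $E'$.
\end{prop}

\begin{proof}
In $E'$ we have $Au'=0$, so $u'$ is real analytic there. Hence $u'=0$ on $E'$. The set $\{u'>u\}$ is therefore disjoint from $E'$, and on it $A(u'-u)=f-f1_C\leq0$. Since $u'-u\leq Gf^+$, Lemma \ref{max}(3) gives $u'\leq u$.

In $E$, the function $-u'$ is then non-negative, and $A(-u')\geq0$ because $f\leq0$ a.e.\ outside $C$. It vanishes on $E\cap E'$, so it vanishes on $E$ by Lemma \ref{max}(4). Applying $A$, we find that $f=0$ a.e.\ on $E\setminus E'$.

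By i), $u=G(f1_{\R^m\setminus E})$. Hence $0\leq u-u'=G(f1_{E'\setminus E})$. As $f\leq0$ a.e.\ on $E'$ and $G_m>0$, it follows that $f=0$ a.e.\ on $E'\setminus E$.
\end{proof}

\section{Solution to the optimal stopping problem}

From now on $f$ is given by \eqref{girsanov}, and $u$ and $C$ are given by \eqref{norm} with $m=n$. Thus $V(x)=e^{-\mu\cdot y}u(y)$, and $C$ is the continuation region $\D^c$. We first define the equations, then construct their solution, and state the main result at the end.

\begin{defi}\label{def}
Let $B_0(x)=e^{-|\sigma^{-1}\log x|^2}\,1_\Sigma(x)$. A function $B:\R^n_+\to[0,\infty[$ is \emph{admissible} if it is bounded, upper semicontinuous and satisfies $B\geq B_0$. For $d$ with $P(d)<0$, put $\ell=\sqrt{-2P(d)}$. The \emph{characteristic equation} at $d$ is
\begin{equation}\label{eq}
\begin{split}
&\int_{\R^n_+}s^{-d-\one}B(s)^{\ell}\Big(\Pi^-(s)+\frac{\ell}{\ell+1}\,s^{d_0}B(s)\Big)ds\\
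&\hspace{3cm}=\int_{\R^n_+}s^{-d-\one}B_0(s)^{\ell}\Big(\Pi^+(s)+\frac{\ell}{\ell+1}\,s^{d_0}B_0(s)\Big)ds.
\end{split}
\end{equation}
\end{defi}

The right-hand side depends only on the data. To rewrite the equation, regard $B$ and $B_0$ as functions of $y$ and put $a=-(\sigma^Td+\mu)$. By \eqref{P}, $P(d)<0$ means $|a|<\kappa$, and $\ell=\sqrt{\kappa^2-|a|^2}$. With $y=\sigma^{-1}\log s$,
\begin{equation}\label{change}
s^{-d}\,\Pi(s)=e^{a\cdot y}f(y),\qquad s^{d_0-d}=e^{a\cdot y},\qquad s^{-\one}ds=|\det\sigma|\,dy.
\end{equation}
By \eqref{asym}, $e^{a\cdot y-\ell|y|^2}$ is bounded by a multiple of $G_n(y)$. Since $Gf^+(0)<\infty$, the right-hand side of \eqref{eq} is finite.

We now add a coordinate $w\in\R$. Consider the closed set $\Gamma=\{(y,w):e^w\leq B_0(y)\}$, which lies in $\{w\leq0\}$, and the profit function
\begin{equation}\label{F}
F(y,w)=\begin{cases}f^+(y),&(y,w)\in\Gamma,\\-f^-(y)-e^w,&(y,w)\notin\Gamma.\end{cases}
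\end{equation}
The function $F$ is non-increasing in $w$, and it is negative off $\Gamma$. By Assumption \ref{A3}, $f^-B_0=0$ and
\begin{equation}\label{Flim}
F(y,w)\uparrow f(y)\qquad\text{as }w\to-\infty.
\end{equation}
For an admissible $B$, let $\Lambda_B=\{(y,w):e^w\leq B(y)\}$. This set contains $\Gamma$. In the notation of Proposition \ref{half}, integration in $w$ gives
\begin{align*}
\ell\,\widehat{F^+1_{\Lambda_B}}(a)&=\int e^{a\cdot y}f^+B_0^\ell\,dy<\infty,\\
\ell\,\widehat{F^-1_{\Lambda_B}}(a)&=\int e^{a\cdot y}\Big(f^-B^\ell+\frac\ell{\ell+1}\big(B^{\ell+1}-B_0^{\ell+1}\big)\Big)dy.
\end{align*}
In view of \eqref{change}, we conclude that
\begin{equation}\label{equiv}
\text{\eqref{eq} holds at $d$}\iff\widehat{F1_{\Lambda_B}}(a)\text{ converges absolutely and is zero.}
\end{equation}

Since $\int G_{n+1}(y,w)\,dw=G_n(y)$, a function of $y$ alone has the same potential in $\R^{n+1}$ as in $\R^n$. Lemma \ref{pot}(1) therefore shows that $f$ and $F$ belong to $\K_{n+1}$. Also $GF^+\leq Gf^+<\infty$. So Section \ref{sec3} applies to $F$ with $m=n+1$. We denote the corresponding value function \eqref{norm} by $U$.

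\begin{prop}\label{lift}
The function $U$ has the following properties.
\begin{itemize}
\item[1)] $U(y,\cdot)$ is non-increasing, and $U(y,w)\uparrow u(y)$ as $w\to-\infty$.
\item[2)] There is $c\in\R$ such that $U=0$ on $\{w>c\}$.
\item[3)] The set $\partial\{U>0\}\setminus\Gamma$ has Lebesgue measure zero.
\end{itemize}
\end{prop}

\begin{proof}
1) Monotonicity follows from that of $F$, by translating the Brownian motion in $w$. On $\{U>u\}$ we have $U>0$, so $A(U-u)=F-f1_C\leq F-f\leq0$ a.e.\ there. Lemma \ref{max}(3) gives $U\leq u$.

For the reverse bound, use the stopping time $\tau=\tau^*\wedge\tau_k\wedge k$ of the first $n$ coordinates. It is bounded, and those coordinates stay bounded until $\tau$. Hence $I_{(y,0)}(|F|,\tau)<\infty$. By \eqref{Flim} and monotone convergence,
\[
\lim_{w\to-\infty}U(y,w)\geq\lim_{w\to-\infty}I_{(y,w)}(F,\tau)=I_y(f,\tau).
\]
The right-hand side tends to $u(y)$ as $k\to\infty$.

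For 2) and 3), note that Theorem \ref{verif} gives
\begin{equation}\label{lap}
\Delta U=\kappa^2U-2F\geq2e^w\qquad\text{a.e.\ on }\{U>0\}\setminus\Gamma.
\end{equation}

2) The function $F^+$ vanishes on $\{w>0\}$. So, by \eqref{asym}, there are constants $c_1,c_2$ such that
\[
U(y,w)\leq GF^+(y,w)\leq c_1e^{-\kappa w}\,\widehat{F^+}(0)=c_2e^{-\kappa w}\qquad\text{for all $y$ and all }w\geq1.
\]
If $U(y,w)>0$ and $w>2$, then \eqref{lap} and Lemma \ref{zero}(2) show that $U\geq1/(n+1)$ somewhere in the closed unit ball about $(y,w)$. Hence $c_2e^{-\kappa(w-1)}\geq1/(n+1)$, which bounds $w$.

3) Cover the open set $\R^{n+1}\setminus\Gamma$ by countably many balls contained in it. On each of them, \eqref{lap} allows us to apply Lemma \ref{zero}(3).
\end{proof}

We can now state the main result.

\begin{teo}\label{main}
Let $n\geq1$, let $\sigma$ be invertible, and let Assumptions \ref{A1}--\ref{A3} hold.
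\begin{itemize}
\item[1)] There is an admissible function $B$ that satisfies \eqref{eq} for every $d$ with $P(d)<0$.
\item[2)] If an admissible function satisfies \eqref{eq} for all $d$ in some non-empty open subset of $\{P<0\}$, then it equals $B$ a.e.
\item[3)] Up to a null set, $\{B>0\}=\D^c\cup\Sigma$, and $\Pi=0$ a.e.\ on $\Sigma\cap\D$. For every $x\in\R^n_+$,
\begin{equation}\label{value}
V(x)=\frac{x^{d_0}}{|\det\sigma|}\int_{\{B>0\}}G_n\big(\sigma^{-1}(\log x-\log s)\big)\,s^{-d_0-\one}\,\Pi(s)\,ds,
\end{equation}
with $G_n$ as in \eqref{green}. The integral converges absolutely, and the first entry time of $X$ into the zero set of \eqref{value} is optimal.
\end{itemize}
\end{teo}

\begin{proof}
1) Let $\Lambda=\overline{\{U>0\}}\cup\Gamma$. This set is closed. By Proposition \ref{lift}, it is stable under decreasing $w$, and it lies in a half-space $\{w\leq c\}$. Define
\[
B(y)=\sup\{e^w:(y,w)\in\Lambda\},\qquad\sup\emptyset=0.
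\]
Then $B$ is bounded, $B\geq B_0$, and $\Lambda=\{e^w\leq B(y)\}$. Each set $\{B\geq e^w\}$ is a section of $\Lambda$, hence closed. So $B$ is admissible and $\Lambda=\Lambda_B$.

We have $F\geq0$ on $\Gamma$, while $F\leq0$ a.e.\ on $\{U=0\}$. Together with Proposition \ref{lift}(3), this gives
\begin{equation}\label{null}
F=0\qquad\text{a.e.\ on }\Lambda\cap\{U=0\}.
\end{equation}
By Theorem \ref{verif}, $U=G(F1_\Lambda)$. Thus $G(F^+1_\Lambda)=G(F^-1_\Lambda)$ on $\{w>c\}$. By Proposition \ref{half}(1), $\widehat{F^-1_\Lambda}(a)=\widehat{F^+1_\Lambda}(a)<\infty$ whenever $|a|<\kappa$. Now \eqref{equiv} proves 1).

2) Let $B'$ be the given function, and let $E$ and $E'$ be the complements of $\Lambda_B$ and $\Lambda_{B'}$. Both sets are open, by upper semicontinuity. Both contain an upper half-space and are stable under increasing $w$. So both are connected, and they intersect. Both are disjoint from $\Gamma$, so $F<0$ on $E\cup E'$.

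We apply Proposition \ref{unique} to $F$ and $U$. Condition i) follows from the definition of $\Lambda$ and from \eqref{null}. Condition ii) follows from \eqref{equiv} and Proposition \ref{half}(2). Hence $E$ and $E'$ differ by a null set, and $B'=B$ a.e.\ by Fubini's theorem.

3) Let $B_1(y)=\sup\{e^w:U(y,w)>0\}$, again with $\sup\emptyset=0$. By Proposition \ref{lift}(1), $\{B_1>0\}=C$. By Proposition \ref{lift}(3) and Fubini's theorem, $B=\max\{B_1,B_0\}$ a.e. So $\{B>0\}=C\cup\Sigma$ up to a null set.

On $\Sigma\setminus C$ we have $f\geq0$ by Assumption \ref{A3}, and $f\leq0$ a.e.\ by Theorem \ref{verif}. Hence $u=G(f1_C)=G(f1_{\{B>0\}})$. In the original variables, this is \eqref{value}. Absolute convergence and optimality come from Theorem \ref{verif} and \eqref{girsanov}.
\end{proof}

\begin{remark}
Suppose that $\D^c$ is bounded. Then so is $\Sigma$, since $\Pi\leq0$ a.e.\ on $\D$. Let $d$ tend to a root of $P$, so that $\ell\to0$. By dominated convergence, \eqref{eq} becomes \eqref{roots} with $\Omega=\{B>0\}$. The equations of \cite{GNO,CCMS} for bounded regions are thus the boundary values of the family \eqref{eq}.
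\end{remark}

\begin{remark}
Let $n=1$, and let $d_1<d_2$ be the roots of $P$. Then \eqref{value} reads
\[
V(x)=\frac2{\sigma^2(d_2-d_1)}\int_{\D^c}\min\Big\{\Big(\frac xs\Big)^{d_1},\Big(\frac xs\Big)^{d_2}\Big\}\frac{\Pi(s)}s\,ds.
\]
Suppose that $\{\Pi>0\}$ is a non-empty open interval. It lies in $\D^c$, and every component of $\D^c$ meets it because $\tau^*$ is optimal. So $\D^c$ is an interval. If its left endpoint $x^*$ is positive, then $V(x^*)=0$ gives $\int_{\D^c}s^{-d_2-1}\Pi(s)\,ds=0$. A finite right endpoint $x^*$ gives the same equation with $d_1$. In either case, subtraction yields
\[
V(x)=\frac{-2}{\sigma^2(d_2-d_1)}\int_{x^*}^x\frac{(x/s)^{d_2}-(x/s)^{d_1}}s\,\Pi(s)\,ds,\qquad x\in\D^c,
\]
which is the formula of \cite{GNO}.
\end{remark}

\section{Examples: non-monotonic profit functions}

In this section $n\geq2$, and we ask when the equations \eqref{roots} alone determine the solution. A \emph{candidate} is a compact set $\Omega\subset\R^n_+$ that contains $\{\Pi>0\}$ and has connected complement. By \eqref{change}, the equations \eqref{roots} say that
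\begin{equation}\label{roots2}
\int_\Omega e^{a\cdot y}f(y)\,dy=0\qquad\text{for all $a\in\R^n$ with }|a|=\kappa.
\end{equation}
For such $a$ we have $Ae^{a\cdot y}=0$. So \eqref{roots2} holds whenever $f1_\Omega=Ah$ for a compactly supported function $h$.

\subsection{The sign pattern is not enough}

\begin{prop}\label{counter}
Let $n\geq2$ and $r>-|\mu|^2/2$. There is a smooth $\Pi$ with the following properties in the coordinates $y$. It is positive in an open ball and negative outside the closure of that ball. The set $\Omega=\overline\BB_1$ is a candidate and satisfies \eqref{roots}. Yet the right-hand side of \eqref{value}, with $\Omega$ in place of $\{B>0\}$, takes negative values, and so differs from $V$.
\end{prop}

\begin{proof}
Put $t=1-|y|^2$ and $h=(t^+)^2$. Then $Ah=f_01_\Omega$, where
\[
2f_0=\kappa^2t^2+(4n+8)t-8\qquad\text{on }\Omega.
\]
This expression increases with $t\in[0,1]$, is negative at $t=0$, and is positive at $t=1$. Extend $f_0$ smoothly to $\R^n$ with negative values outside $\Omega$. For some $\rho_0\in\,]0,1[$, $f_0$ is positive in $\BB_{\rho_0}$ and negative outside $\overline\BB_{\rho_0}$.

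Fix $y_1$ in the open shell $\rho_0<|y|<1$. Fix a smooth function $\chi$, compactly supported in the shell and equal to $1$ near $y_1$. Let $\eta$ be a smooth probability density supported in $\BB(y_1,\delta)$. For small $\delta$, the functions $G\eta$ and $\nabla G\eta$ are bounded on the support of $\nabla\chi$, uniformly in $\delta$. Hence $A(\chi G\eta)\geq-c$, with $c$ independent of $\delta$.

Choose $\varepsilon>0$ such that $f_0+\varepsilon c<0$ on the support of $\chi$. Then $f=f_0-\varepsilon A(\chi G\eta)$ is smooth and has the same sign as $f_0$ everywhere. Moreover
\[
f1_\Omega=A(h-\varepsilon\chi G\eta).
\]
So \eqref{roots2} holds, and $G(f1_\Omega)=h-\varepsilon\chi G\eta$. Since $n\geq2$, we have $G_n(y)\to\infty$ as $y\to0$, and therefore $G\eta(y_1)\to\infty$ as $\delta\to0$. For small $\delta$, $G(f1_\Omega)(y_1)<0$.
\end{proof}

\subsection{Star-shaped continuation regions}

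We now consider profit functions of the form
\begin{equation}\label{class}
\Pi(x)=x^\beta\varphi(\sigma^{-1}\log x),\qquad P(\beta)\leq0,
\end{equation}
where $\varphi:\R^n\to\R$ is concave and $\max\varphi=\varphi(y_0)=1$. For $\beta=0$, the condition $P(\beta)\leq0$ means $r\geq0$. Other values of $\beta$ allow negative rates. Put $\nu=\mu+\sigma^T\beta$.

\begin{teo}\label{star}
Let $n\geq2$ and $r>-|\mu|^2/2$, and let $\Pi$ be as in \eqref{class}. Assume one of the following:
\begin{itemize}
\item[a)] $\varphi(y)=1-Q(y-y_0)$, where $Q$ is a positive definite quadratic form;
\item[b)] $\{\varphi\geq0\}\subset\overline\BB(y_0,R)$ for some $R<\infty$ with $2|\nu|R\leq1$.
\end{itemize}
Then $\D^c$ is bounded and star-shaped, and its boundary is a null set. Its closure is, up to null sets, the only candidate that satisfies \eqref{roots}. In case a),
\[
\{Q(y-y_0)\leq1\}\subset\D^c\subset\{Q(y-y_0)<4\}.
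\]
\end{teo}

The proof applies the maximum principle to the derivative of the value function under dilations, which is a classical way to obtain star-shapedness. The difficulty is that a drift breaks the scaling symmetry. In case a) we control the resulting term by two barriers, one for weak and one for strong drift, whose ranges overlap.

\begin{proof}
After a translation and a multiplication by a positive constant, we may take $y_0=0$ and $f=e^{\nu\cdot y}\varphi$. By \eqref{P}, $|\nu|\leq\kappa$. The function $f$ is continuous and $f^+$ has compact support, so Assumptions \ref{A1}--\ref{A3} hold. Clearly $\{\varphi>0\}\subset C$. Since $Au$ is locally bounded, $u$ is continuously differentiable. As $u\geq0$, both $u$ and $\nabla u$ vanish outside $C$.

\medskip\noindent
\emph{Case a).} Write $Q(y)=Hy\cdot y$ with $H$ symmetric, and put
\[
v=e^{-\nu\cdot y}u,\qquad L=\tfrac12\Delta+\nu\cdot\nabla-q,\qquad q=-P(\beta)\geq0.
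\]
Then $A(e^{\nu\cdot y}h)=-e^{\nu\cdot y}Lh$ for any $h$. So $-Lv=\varphi$ in $C$, and $v$ is smooth there. For a vector $e$ with $Q(e)=1$, define
\[
Z(y)=He\cdot y,\qquad\omega=|He|^2,\qquad\lambda=\frac{He\cdot\nu}\omega.
\]
By the Cauchy--Schwarz inequality, $Z^2\leq Q$. For a function $h$ of one variable,
\begin{equation}\label{ridge}
L[h(Z)]=\omega\big(\tfrac12h''+\lambda h'\big)(Z)-qh(Z).
\end{equation}
We shall use the polynomial $T(t)=t^3-3t+2=(t+2)(t-1)^2$. It is non-negative on $[-2,\infty[$ and at most $4$ on $[-2,2]$.

\emph{Step 1: bounds on $C$.} Let $h=0$ on $]-\infty,-2]$, and let $h$ solve $\frac12h'+\lambda h=T/3$ on $[-2,\infty[$. Then $h\geq0$, and $h'$ is locally Lipschitz because $T(-2)=0$. By \eqref{ridge},
\[
-L[h(Z)/\omega]\geq(1-Z^2)1_{\{Z>-2\}}\geq1-Z^2\geq\varphi.
\]
Lemma \ref{max}(3), applied to $u-e^{\nu\cdot y}h(Z)/\omega$, gives $v\leq h(Z)/\omega$. So $v=0$ on $\{Z\leq-2\}$. If $Q(y)\geq4$, the choice $e=-y/\sqrt{Q(y)}$ shows that $v(y)=0$. Hence $C\subset\{Q<4\}$.

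In the ellipsoid $\{Q<1\}$ we have $v>0$ and $Lv\leq0$. If $v$ vanished at a boundary point of it, Hopf's lemma would give $\nabla v\neq0$ there, which is impossible. So $\{Q\leq1\}\subset C$.

\emph{Step 2: two bounds on $v_\nu=\nu\cdot\nabla v$.} Suppose that $\nu\neq0$, and from now on take $e=\nu/\sqrt{Q(\nu)}$. Then $\omega\lambda=\sqrt{Q(\nu)}>0$. Differentiating the equation for $v$, we find
\[
-Lv_\nu=-2\omega\lambda Z\quad\text{in }C,\qquad v_\nu=0\quad\text{on }\partial C.
\]
By Step 1, $|Z|\leq2$ on $\overline C$. So \eqref{ridge} gives, in $C$,
\begin{align*}
-L\Big[\Big(Z-\frac1{2\lambda}\Big)^2\Big]&\geq-2\omega\lambda Z=-Lv_\nu,\\
-L\Big[\frac{2\lambda}3T(Z)\Big]&\geq-2\omega\lambda Z+2\omega\lambda^2(1-Z^2)\geq-L\big[v_\nu+2\omega\lambda^2v\big].
\end{align*}
Both barriers are non-negative on $\partial C$. Since $C$ is bounded and $q\geq0$, the classical maximum principle applies. Using $v\geq0$, we obtain
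\begin{equation}\label{two}
v_\nu\leq\Big(Z-\frac1{2\lambda}\Big)^2\qquad\text{and}\qquad v_\nu\leq\frac{8\lambda}3\qquad\text{in }C.
\end{equation}
If $\nu=0$, the second bound holds with $\lambda=0$.

\emph{Step 3: dilations.} For $j\in\R$ and $y_*\in\R^n$, let $z=jv+(y_*-y)\cdot\nabla v$. This function is continuous and vanishes outside $C$. In $C$ we have
\[
L(y\cdot\nabla v)=y\cdot\nabla Lv+\Delta v+v_\nu,\qquad\Delta v=2(-\varphi-v_\nu+qv).
\]
Therefore
\begin{align*}
-Lz&=(j-2)\varphi+(y_*-y)\cdot\nabla\varphi-v_\nu+2qv\\
&\geq(j-2)+(4-j)Q(y)-2Hy_*\cdot y-v_\nu.
\end{align*}
If $\lambda\leq2/3$, take $j=4$ and $y_*=0$. The second bound in \eqref{two} gives $-Lz\geq2-8\lambda/3>0$. If $\lambda>2/3$, take $j=3$ and $y_*=e/(2\lambda)$. The first bound gives
\[
-Lz\geq1+Q-\frac Z\lambda-\Big(Z-\frac1{2\lambda}\Big)^2=1+Q-Z^2-\frac1{4\lambda^2}>0.
\]
In both cases $Q(y_*)<1$, and $z\geq0$ by the maximum principle. Hence $t^{-j}v(y_*+t(y-y_*))$ is non-increasing in $t>0$ for every $y$, and $C$ is star-shaped with respect to $y_*$.

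\medskip\noindent
\emph{Case b).} Put $\rho=|y|$ and $c=|\nu|$. By \eqref{asym}, $u\leq Gf^+=O(e^{-\kappa\rho})$. The concave function $\varphi$ tends to $-\infty$, and $c\leq\kappa$, so $-fe^{\kappa\rho}\to\infty$. Since $\Delta u\geq-2f$ in $C$, Lemma \ref{zero}(2) on unit balls shows that $C$ is bounded.

Let $z=(3-c\rho)u-y\cdot\nabla u$. In $C\setminus\{0\}$ we have, in the sense of distributions,
\[
A(y\cdot\nabla u)=y\cdot\nabla f+2f-\kappa^2u,\qquad A(\rho u)=\rho f-\frac{y\cdot\nabla u}\rho-\frac{n-1}{2\rho}u.
\]
It follows that
\[
Az+\frac c\rho z=e^{\nu\cdot y}\big[\varphi-y\cdot\nabla\varphi-(c\rho+\nu\cdot y)\varphi\big]+\Big[\kappa^2-c^2+\frac{c(n+5)}{2\rho}\Big]u.
\]
By concavity, $\varphi-y\cdot\nabla\varphi\geq\varphi(0)=1$ a.e. Also $(c\rho+\nu\cdot y)\varphi\leq2c\rho\,\varphi^+\leq2cR\leq1$. So the right-hand side is non-negative.

The set $\{z<0\}$ is a bounded open subset of $C\setminus\{0\}$. On it $z$ is superharmonic, and $z$ vanishes on its boundary. Hence this set is empty. Thus $\rho^{-3}e^{c\rho}u$ is non-increasing along rays, and $C$ is star-shaped with respect to $y_*=0$.

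\medskip\noindent
\emph{Uniqueness in both cases.} Let $E=\R^n\setminus\overline C$, the interior of $\{u=0\}$. It contains the exterior of a ball, and it is stable under dilations about $y_*$ with ratio at least $1$. As $n\geq2$, it is connected. The set $\partial C\cap\{\varphi<0\}$ is null by Lemma \ref{zero}(3), and $\{\varphi=0\}$ is null because it is the boundary of a convex set. So $\partial C$ is null.

It follows that $\overline C$ is a candidate. It satisfies \eqref{roots2}, because $f1_{\overline C}=Au$ and $u$ has compact support. If $\Omega$ is any candidate satisfying \eqref{roots2}, then $G(f1_\Omega)$ vanishes on a half-space disjoint from $\Omega$, by Proposition \ref{half}(2) with $m=n$. Proposition \ref{unique} applies with $E'=\R^n\setminus\Omega$. Since $f\neq0$ a.e., the sets $\Omega$ and $\overline C$ differ by a null set.
\end{proof}

\begin{remark}
A Cobb--Douglas revenue net of variable and fixed costs, $\Pi(x)=x^\beta-\sum_ic_ix_i-c_0$ with $c_0,\dots,c_n>0$, equals $x^\beta$ times a concave function of $\log x$. After normalisation, Theorem \ref{star} applies to it when $P(\beta)\leq0$ and condition b) holds. We do not know whether the bound $2|\nu|R\leq1$ can be removed for general concave $\varphi$. Theorem \ref{main} does not need it.
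\end{remark}

\appendix
\section{Auxiliary results to Section \ref{sec3}}

The facts collected here are standard. We include proofs in the form in which they are used.

\begin{lemma}\label{pot}
Let $g$ and $h$ be Borel functions on $\R^m$.
\begin{itemize}
\item[1)] If $0\leq h\leq g$ and $Gg$ is finite and continuous, then so is $Gh$.
\item[2)] If $g\in\K_m$ and $G|g|$ is finite at one point, then $G|g|$ and $Gg$ are finite and continuous, and $AGg=g$.
\item[3)] If $g\in\K_m$ and $\BB$ is a ball, the family $\{G(h1_\BB):|h|\leq|g|\}$ is uniformly bounded and equicontinuous on compact sets.
\item[4)] If $p\geq1$ and $p>m/2$, then $L^p_{loc}(\R^m)\subset\K_m$.
\end{itemize}
\end{lemma}

\begin{proof}
1) The functions $Gh$ and $G(g-h)$ are lower semicontinuous by Fatou's lemma, and their sum is continuous.

2) By \eqref{asym}, $G_m(y-\xi)/G_m(y'-\xi)$ is bounded for $y,y'$ in a compact set and $|\xi|$ large. Split $g^\pm$ into parts inside and outside a large ball. Use 1) for the first part and dominated convergence for the second. The identity $AGg=g$ holds because $G_m$ is the fundamental solution of $A$.

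3) For each $k$, the kernel $G_m\wedge k$ is bounded and uniformly continuous, and $g1_\BB\in L^1$. So the claim holds for this kernel. By Dini's theorem, $(G_m-G_m\wedge k)*(|g|1_\BB)\to0$ uniformly on compact sets.

4) The kernel $G_m$ belongs to $L^{p'}$, where $p'$ is the conjugate exponent. Its convolution with an $L^p$ function is therefore bounded and continuous.
\end{proof}

\begin{lemma}\label{max}
Let $h$ be continuous on $\R^m$ with $Ah\in\K_m$, and let $g\geq0$ satisfy $Gg<\infty$.
\begin{itemize}
\item[1)] If $\tau\leq\tau_k$, then $h(y)=\hat E_y[e^{-\kappa^2\tau/2}h(Y(\tau))]+I_y(Ah,\tau)$.
\item[2)] $\hat E_y[e^{-\kappa^2\tau_k/2}\,Gg(Y(\tau_k))]\to0$ as $k\to\infty$.
\item[3)] If $h\leq Gg$, and $Ah\leq0$ a.e.\ on $\{h>0\}$, then $h\leq0$.
\item[4)] If $h\geq0$ and $Ah\geq0$ in a connected open set, and $h$ has a zero there, then $h$ vanishes on that set.
\end{itemize}
\end{lemma}

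\begin{proof}
1) In $\BB_{k+1}$, $h$ is the sum of $G(1_{\BB_{k+1}}Ah)$ and a smooth solution of the homogeneous equation. Apply the strong Markov property to the first term and It\^o's formula to the second.

2) By the strong Markov property, the expectation equals $Gg(y)-I_y(g,\tau_k)$.

3) Let $\tau$ be the exit time from $\{h>0\}$. By 1) at $\tau\wedge\tau_k$, $h(y)$ is at most the expectation in 2).

4) Apply 1) at a zero of $h$, with the exit times from small balls about it. Then $h$ vanishes on all small spheres about that point. So the zero set is both open and relatively closed.
\end{proof}

In the last lemma, 1) is a special case of a known property of the Laplacian on level sets (see Ambrosio, Ponce and Rodiac \cite{APR}), and 2) is Caffarelli's non-degeneracy estimate \cite{Ca}.

\begin{lemma}\label{zero}
Let $h\geq0$ be continuous on $\R^m$, with $\Delta h=g\in L^1_{loc}$.
\begin{itemize}
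\item[1)] $g=0$ a.e.\ on $\{h=0\}$.
\end{itemize}
Suppose in addition that $O$ is open and that $g\geq c>0$ a.e.\ on $O\cap\{h>0\}$.
\begin{itemize}
\item[2)] If $y\in\overline{\{h>0\}}$ and $\overline\BB(y,\rho)\subset O$, then $\max_{\overline\BB(y,\rho)}h\geq c\rho^2/(2m)$.
\item[3)] The set $O\cap\partial\{h>0\}$ is null.
\end{itemize}
\end{lemma}

\begin{proof}
1) Almost every $y\in\{h=0\}$ is a density point of this set and a Lebesgue point of $g$. Fix such a point, and let $\bar g(t)$ be the mean of $g$ over $\BB(y,t)$. By Green's formula, justified by mollification, the mean of $h$ over $\partial\BB(y,\rho)$ is $\frac1m\int_0^\rho t\,\bar g(t)\,dt$.

Put $h_\rho(\xi)=\rho^{-2}h(y+\rho\xi)$. As $\rho\to0$, the mean of $h_\rho$ over $\BB_1$ tends to $g(y)/(2m+4)$. Since $h\geq0$, the functions $h_\rho$ are bounded in $L^1(\BB_2)$, and so are their Laplacians. Write $h_\rho$ in $\BB_2$ as the Newtonian potential of its Laplacian plus a harmonic function. This shows that $(h_\rho)$ is bounded in $W^{1,1}(\BB_1)$, hence relatively compact in $L^1(\BB_1)$. As $y$ is a density point, $h_\rho\to0$ in measure. Therefore $h_\rho\to0$ in $L^1(\BB_1)$, and $g(y)=0$.

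2) By continuity, we may assume that $h(y)>0$. The function $h(\xi)-c|\xi-y|^2/(2m)$ is subharmonic in $\BB(y,\rho)\cap\{h>0\}$ and positive at $y$. So it is positive at some boundary point of this set. At that point $h>0$, so the point lies on $\partial\BB(y,\rho)$.

3) By 1), $h$ is subharmonic in $O$. At a point $y\in O$ chosen as in 1), the convergence $h_\rho\to0$ in $L^1(\BB_1)$ therefore implies $\max_{\overline\BB_{1/2}}h_\rho\to0$. By 2), such a point is not in $\overline{\{h>0\}}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APR} L.~Ambrosio, A.~C. Ponce and R.~Rodiac. Critical weak-$L^p$ differentiability of singular integrals. {\em Revista Matem\'atica Iberoamericana}, 36, 2020.

\bibitem{BB} P.~Bank and C.~Baumgarten. Parameter-dependent optimal stopping problems for one-dimensional diffusions. {\em Electronic Journal of Probability}, 15:1971--1993, 2010.

\bibitem{BL} A.~Bensoussan and J.-L. Lions. {\em Applications of Variational Inequalities in Stochastic Control}. North-Holland, 1982.

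\bibitem{Ca} L.~A. Caffarelli. The obstacle problem revisited. {\em Journal of Fourier Analysis and Applications}, 4:383--402, 1998.

\bibitem{CCMS} S.~Christensen, F.~Crocce, E.~Mordecki and P.~Salminen. On optimal stopping of multidimensional diffusions. {\em Stochastic Processes and their Applications}, 129:2561--2581, 2019. Numbering as in arXiv:1611.00959.

\bibitem{CF} S.~Christensen and S.~Fischer. A new integral equation for Brownian stopping problems with finite time horizon. arXiv:2110.02655, 2021.

\bibitem{CS} S.~Christensen and P.~Salminen. Riesz representation and optimal stopping with two case studies. arXiv:1309.2469, 2013.

\bibitem{DF} F.~Dammann and G.~Ferrari. On an irreversible investment problem with two-factor uncertainty. arXiv:2103.08258, 2021.

\bibitem{DP} A.~K. Dixit and R.~S. Pindyck. {\em Investment under Uncertainty}. Princeton University Press, 1994.

\bibitem{EK} M.~Egami and T.~Koike. A dual characterization and algorithm of general optimal stopping. arXiv:2610.09669, 2026.

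\bibitem{GNO} M.~Guerra, C.~Nunes and C.~Oliveira. On a class of optimal stopping problems with applications to real option theory. arXiv:1701.01965, 2017.

\bibitem{GNO2} M.~Guerra, C.~Nunes and C.~Oliveira. Optimal stopping of one-dimensional diffusions with integral criteria. arXiv:1703.06178, 2017.

\bibitem{Gu} B.~Gustafsson. On quadrature domains and an inverse problem in potential theory. {\em Journal d'Analyse Math\'ematique}, 55:172--216, 1990.

\bibitem{Is} V.~Isakov. {\em Inverse Source Problems}. American Mathematical Society, 1990.

\bibitem{LZ} D.~Lamberton and M.~Zervos. On the optimal stopping of a one-dimensional diffusion. {\em Electronic Journal of Probability}, 18(34):1--49, 2013.

\bibitem{Pe} G.~Peskir. On the American option problem. {\em Mathematical Finance}, 15:169--181, 2005.

\bibitem{PS} G.~Peskir and A.~Shiryaev. {\em Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

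\bibitem{RU} L.~R\"uschendorf and M.~A. Urusov. On a class of optimal stopping problems for diffusions with discontinuous coefficients. {\em The Annals of Applied Probability}, 18:847--878, 2008.

\end{thebibliography}

\end{document}
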